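# RANDOMIZED RESPONSE IS A UNIVERSAL MECHANISM FOR LABEL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized response is the standard way to collect sensitive labels under label differential privacy (LabelDP). Beyond binary labels, optimal mechanisms have mostly been derived for one model and one criterion at a time. This paper proves a universality theorem. For every number $K$ of labels and every $(\varepsilon,\delta)$, any local $(\varepsilon,\delta)$-LabelDP mechanism can be replaced by randomized response to a random question, with the same $(\varepsilon,\delta)$. The replacement costs at most an absolute constant factor in sample size, simultaneously for the mean squared error of every estimator in every model. Universality fails under the other common privacy definitions, and we determine by how much. The worst-case factor has order $K^{1/(\lambda-1)}$ under Rényi privacy of order $\lambda\ge2$, and order $\exp(\mu\sqrt{2\log K})$ under $\mu$-Gaussian privacy. We also bound, for arbitrary estimators, what can be gained from sequential interaction and what can be lost to privacy. The proofs extend unbiased loss correction from a loss function to an entire estimator.

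## 1 INTRODUCTION

Randomized response (Warner, 1965) is the oldest privacy mechanism and remains among the most used. It is especially natural in classification problems where the features are public and only the label is sensitive (Ghazi et al., 2021). Each respondent perturbs her own label, and the analyst removes the resulting bias with a corrected loss (Natarajan et al., 2013).

The choice of mechanism determines the accuracy of all later inference. Holohan et al. (2017) optimized binary randomized response for a proportion, and Zhang et al. (2025) did so for binary response models. Anonymous (2026) treated the linear support vector machine (SVM). That paper minimizes a trace criterion over two-output mechanisms under $\varepsilon$- and $(\varepsilon,\delta)$-LabelDP. It leaves open multiclass labels, high-dimensional models, and Rényi or Gaussian privacy.

Several works consider larger classes of mechanisms. Kairouz et al. (2016) found an optimal four-output $(\varepsilon,\delta)$-mechanism for binary inputs, and described the extremal mechanisms for larger alphabets when $\delta=0$. Ye & Barg (2018) treated distribution estimation, and Chua et al. (2026) obtained tight rates for convex optimization with locally private labels. General reductions are known in special regimes. Bassily & Smith (2015) reduced pure mechanisms with bounded $\varepsilon$ to one bit. Bun et al. (2018) removed $\delta$ when it is well below $1/n$, at the cost of a multiple of $\varepsilon$. The results of Polyanskiy & Wu (2017) settle the case $\varepsilon=0$. Feldman & Talwar (2021) and Liu et al. (2024) compressed general mechanisms, though not into randomized response. For the problems they study, Duchi & Ruan (2024) found that Rényi privacy gives no better rates than pure privacy.

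Behind these results lies one question: can any mechanism, in any model, be substantially better than randomized response? We answer it for noninteractive local mechanisms under squared error. There are three contributions.

1. **Universality under $(\varepsilon,\delta)$-LabelDP.** For every mechanism we construct a randomized response mechanism with the same privacy parameters. Applied to all respondents, it is at least as accurate as the original mechanism applied to a random fiftieth of them. This holds for every statistic and every dataset, with no restriction on $K$, $\varepsilon$, $\delta$ or the sample size (Theorem 3).
2. **Exact inefficiency under Rényi and Gaussian privacy.** Under these definitions randomized response can be worse by an unbounded factor, even if its budget is randomized. We give matching upper and lower bounds on the factor (Theorem 5).
3. **Correction of arbitrary estimators.** One fixed noninteractive mechanism is within a factor $O(K)$ of every sequentially interactive protocol, and this order is sharp (Theorem 4). The same mechanism reproduces the mean of any nonprivate statistic. The cost in sample size is linear under an overlap condition, and at most quadratic for bounded statistics in general (Theorem 2).

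Section 2 introduces corrected statistics, and Section 3 develops their properties. Section 4 contains the optimality results. Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Corrected Statistics with Randomized Response

This section defines how two mechanisms are compared and what randomized response means for a general label set.

Let $\mathcal Y$ be a set of $K\ge2$ labels. A *mechanism* is a family $Q=(Q_y)_{y\in\mathcal Y}$ of probability measures on a standard Borel space. A respondent with label $y$ releases a report drawn from $Q_y$. We write $q_y$ for the densities with respect to a common measure $dz$, and $\mathbb E_y$ for expectation when the label is $y$. Mechanisms may depend measurably on the public features, which we suppress in the notation.

The corrected hinge loss is a function of the report whose mean, given the label, is the hinge loss. We use the same requirement to compare mechanisms, and add control of the second moment.

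**Definition 1** (Correction)**.** *A mechanism $R$ corrects $Q$ with factor $C\ge1$ if, for every function $g$ of the report of $Q$ with $\max_y\mathbb E_yg^2<\infty$, there is a function $h$ of the report of $R$ such that*

$$\mathbb E_yh=\mathbb E_yg,\qquad \mathbb E_yh^2\le C\,\mathbb E_yg^2\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

For $\varepsilon>0$, put

$$k=\lceil e^\varepsilon\rceil,\qquad \Delta=\frac{e^\varepsilon-1}{e^\varepsilon+k-1}.$$

A *question* is a map $H:\mathcal Y\to\{1,\dots,k\}$.

**Definition 2** (Randomized response)**.** *A randomized response mechanism with budget $(\varepsilon,\delta)$ is specified by a distribution over questions. A question $H$ is drawn publicly. With probability $\delta$ the respondent announces her label $Y$. Otherwise she gives an answer $Z$, which is $H(Y)$ with probability $\Delta$ and a uniform symbol with probability $1-\Delta$. The mechanism is called plain if $H$ is uniform over all questions.*

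Given $H$, the probabilities of any two answers differ by a factor of at most $e^\varepsilon$. For $\varepsilon\le\log2$, the answer is Warner's response to a yes/no question. Plain randomized response with $\delta=0$ is the local hashing of Wang et al. (2017). The option of announcing the label comes from the four-output mechanism of Kairouz et al. (2016).

## 3 Theoretical Properties

This section shows that (1), which concerns one respondent, extends to any estimator computed from many respondents.

A *survey* applies mechanisms $Q^1,\dots,Q^n$ to $n$ respondents. It is *sequential* if $Q^i$ may depend on the earlier reports. It is *run at rate $1/C$* if each respondent independently takes part with probability $1/C$ and otherwise reports a blank.

**Theorem 1.** *Let $R^1,\dots,R^n$ be mechanisms with finitely many outputs, not depending on earlier reports. Suppose $R^i$ corrects $Q^i$ with factor $C$, for every history if the survey is sequential. Let $T$ be any real statistic of the survey run at rate $1/C$, with finite variance for every label vector. Then there is a statistic $\tilde T$ of the reports of $R^1,\dots,R^n$ such that*

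$$\mathbb E(\tilde T\mid\mathbf y)=\mathbb E(T\mid\mathbf y),\qquad \mathrm{Var}(\tilde T\mid\mathbf y)\le\mathrm{Var}(T\mid\mathbf y)\qquad\text{for all }\mathbf y\in\mathcal Y^n.$$

Theorem 1 assumes no sampling model, and it identifies $C$ as a ratio of sample sizes. For $C=1$, Definition 1 is a dual form of the $\chi^2$ criterion for the less noisy order on channels (Makur & Polyanskiy, 2018). The nonsequential case of the theorem is therefore a version of the known tensorization of that order (Polyanskiy & Wu, 2017).

For a label distribution $p$ and a perturbation $\nu$ that vanishes wherever $p$ does, the Fisher information of a report in the direction $\nu$ is

$$I_Q(p,\nu)=\int\frac{(\sum_y\nu_yq_y)^2}{\sum_yp_yq_y}\,dz.$$

**Corollary 1.** *Suppose $R$ corrects $Q$ with factor $C$.*

*(i) $I_Q(p,\nu)\le C\,I_R(p,\nu)$ for all $p$ and $\nu$.*

*(ii) Let $R$ have finitely many outputs, and let $(X_i,Y_i)$ be i.i.d. from $P$. Let $\hat\theta$ be any estimator of $\theta(P)$ based on $n$ features and reports of $Q$, where $\hat\theta$ and $\theta(P)$ lie in a subset of $\mathbb R^d$ of diameter $D$. There is an estimator $\tilde\theta$ based on $\lceil2Cn\rceil$ features and reports of $R$ such that, for every $P$,*

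$$\mathbb E\|\tilde\theta-\theta(P)\|_2^2\le\mathbb E\|\hat\theta-\theta(P)\|_2^2+D^2e^{-n/4}.$$

Part (i) orders information matrices, so it covers trace and determinant criteria together. In part (ii), $\theta(P)$ may be a binary, multiclass or sparse SVM parameter of any dimension. Encoding hypotheses as basis vectors and rounding shows that testing error also transfers, up to a factor of 4.

Nonprivate estimators can be corrected as well. Let

$$\kappa=\frac1\Delta+\frac{K}{\Delta^2(k-1)}.$$

This has order $K/\varepsilon^2$ for $\varepsilon\le1$, and order $1+Ke^{-\varepsilon}$ for $\varepsilon\ge1$.

**Theorem 2.** *Let $T$ be an $\mathbb R^d$-valued statistic of $n$ i.i.d. pairs with true labels, and let $m\ge n$. There is a statistic $U_m$ of $m$ features and plain randomized responses with budget $(\varepsilon,0)$, not depending on $P$, with the following properties.*

*(i) If $\mathbb E\|T\|_2^2<\infty$, $P(Y=y\mid X)\ge\omega/K$ for all $y$, and $m\ge5\kappa n/\omega$, then $\mathbb EU_m=\mathbb ET$ and $\mathrm{Cov}(U_m)\preceq\mathrm{Cov}(T)$.*

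*(ii) If $\|T\|_2\le1$, then for every $P$, $\mathbb EU_m=\mathbb ET$ and $\mathrm{tr}\,\mathrm{Cov}(U_m)\le\exp(20\kappa n^2/m)-1$.*

Thus every property of $P$ that can be tested with $n$ true labels can be tested with $O(\kappa n^2)$ private labels. The square is necessary. Distinguishing a label frequency of $0$ from $2/n$ takes at most $n$ true labels, but order $n^2/\varepsilon^2$ private labels when $\varepsilon\le1$ (Duchi et al., 2018).

## 4 Optimality of Randomized Response under LabelDP

This section first formulates the design problem and then solves it, up to constant factors, under three privacy definitions.

### 4.1 Optimization Objective

**Definition 3.** *Let $\Phi$ be the standard normal distribution function. Each of the following is required for all labels $y,y'$ and all events $A$.*

*(i) $(\varepsilon,\delta)$-LabelDP: $Q_y(A)\le e^\varepsilon Q_{y'}(A)+\delta$.*

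*(ii) $(\lambda,\rho)$-Rényi privacy (Mironov, 2017): $\int q_y^\lambda q_{y'}^{1-\lambda}\,dz\le e^{(\lambda-1)\rho}$.*

*(iii) $\mu$-Gaussian privacy (Dong et al., 2022): $\Phi^{-1}(Q_y(A))\le\Phi^{-1}(Q_{y'}(A))+\mu$.*

Randomized response with budget $(\varepsilon,\delta)$ satisfies (i). Given a private mechanism $Q$, we seek a randomized response mechanism that obeys the same constraint and corrects $Q$ with the smallest factor.

For binary labels, announcing the label with probability $\delta$ and otherwise using a pure mechanism is exactly optimal (Kairouz et al., 2016). Exact optimality fails for three labels, so some constant factor is unavoidable.

**Proposition 1.** *Let $K=3$, let $\delta=2/3$, and let $\varepsilon$ be sufficiently large. Some $(\varepsilon,\delta)$-LabelDP mechanism is not corrected with factor 1 by any mechanism that announces the label with probability $\delta$ and otherwise runs an $(\varepsilon,0)$-LabelDP mechanism.*

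The next lemma allows the correction to be built separately for each label distribution. The mechanism itself must not depend on that distribution.

**Lemma 1.** *Let $R$ have finitely many outputs, and fix $g$. Suppose that for every distribution $p$ on $\mathcal Y$ there is $h$ with $\mathbb E_yh=\mathbb E_yg$ for all $y$ and $\sum_yp_y\mathbb E_yh^2\le C\sum_yp_y\mathbb E_yg^2$. Then a single $h$ satisfies (1).*

### 4.2 Optimal mechanisms under $(\varepsilon,\delta)$-LabelDP

**Theorem 3** (Universality)**.** *For every $K\ge2$, $\varepsilon>0$ and $\delta\in[0,1)$, every $(\varepsilon,\delta)$-LabelDP mechanism is corrected with factor 50 by a randomized response mechanism with budget $(\varepsilon,\delta)$.*

By Corollary 1, $100n$ randomized responses match $n$ reports of the original mechanism in every estimation problem, up to the term $D^2e^{-n/4}$. One distribution of questions serves all models and all estimators.

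In particular, a lower bound on mean squared error that holds for all randomized response mechanisms extends to all noninteractive mechanisms. The theorem also explains the role of $\delta$: up to a constant factor, it is worth exactly the disclosure of a random $\delta$ fraction of the labels.

If the questions are not tailored at all, the loss depends only on $K$.

**Theorem 4** (Plain randomized response)**.** *Plain randomized response with budget $(\varepsilon,\delta)$ corrects every $(\varepsilon,\delta)$-LabelDP mechanism with factor $50K$. For fixed $\varepsilon$ and $\delta=0$, no single $(\varepsilon,0)$-LabelDP mechanism does so with factor $o(K)$.*

Theorem 1 then applies to every sequential survey. Designs that adapt to the features or to earlier reports, such as that of Ghazi et al. (2021), can save at most a factor $O(K)$ in sample size under squared error.

### 4.3 Optimal mechanisms under Rényi and Gaussian privacy

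These definitions allow occasional large privacy losses, so we give randomized response the same freedom. It may draw its budget $(\varepsilon,0)$ publicly at random. It is *admissible* if binary randomized response with that random budget satisfies the constraint.

Let $\Lambda_K$ be the supremum, over mechanisms $Q$ on $K$ labels that satisfy the constraint, of the best factor with which admissible randomized response corrects $Q$.

**Theorem 5** (Rényi and Gaussian privacy)**.** *Fix $\lambda\ge2$, $\rho>0$ and $\mu>0$. As $K\to\infty$,*

$$\Lambda_K\asymp\begin{cases}K^{1/(\lambda-1)}&\text{under }(\lambda,\rho)\text{-Rényi privacy},\\[2pt] \exp\big(\mu\sqrt{2\log K}\big)&\text{under }\mu\text{-Gaussian privacy},\end{cases}$$

*with constants depending only on the privacy parameters. Moreover, there is a problem with a scalar target in which, for all large $n$, admissible randomized response has minimax mean squared error larger than that of one private mechanism by a factor of at least this order. The lower bounds remain true if randomized response with budget $(\varepsilon,0)$ is replaced by any $(\varepsilon,0)$-LabelDP mechanism.*

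In the mechanism that attains the gap, each common label avoids a small set of outputs. Rare labels can then be observed on that set with little background noise. Under $(\varepsilon,\delta)$-LabelDP such a device is paid for by $\delta$, and announced labels do as well. Under Rényi or Gaussian privacy, randomized response has no substitute for it.

## 5 Conclusion

Under $(\varepsilon,\delta)$-LabelDP, noninteractive mechanism design for squared error reduces, up to an absolute constant, to choosing which questions to ask by randomized response. Under Rényi and Gaussian privacy it does not, and Theorem 5 gives the order of the difference.

Several limitations remain. The constant 50 is not optimized. The corrected estimators are not claimed to be efficiently computable. The comparison controls means and variances, and does not cover arbitrary losses. Finally, we do not treat central mechanisms or protocols that return to the same respondent several times.

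## REFERENCES

Anonymous. Support vector machines with randomized response. Manuscript under review at ICLR 2027, 2026.

R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society Series B*, 84(1), 2022.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521), 2018.

J. C. Duchi and F. Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. *Annals of Statistics*, 52(1), 2024.

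V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. In *ICML*, 2021.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. In *NeurIPS*, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

N. Holohan, D. J. Leith, and O. Mason. Optimal differentially private mechanisms for randomised response. *IEEE Transactions on Information Forensics and Security*, 12(11), 2017.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In *SODA*, 2020.

P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17(17), 2016.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

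Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li. Universal exact compression of differentially private mechanisms. In *NeurIPS*, 2024.

A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64(8), 2018.

I. Mironov. Rényi differential privacy. In *CSF*, 2017.

N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. In *NeurIPS*, 2013.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security*, 2017.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309), 1965.

M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 64(8), 2018.

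C. Zhang, Y. Han, Y. Wang, X. Yan, L. Kong, T. Li, and B. Jiang. Differentially private analysis for binary response models: Optimality, estimation, and inference. In *ICML*, 2025.

## A APPENDIX

**Organization.** Appendix A.1 records the basic unbiased estimator. Appendices A.2 and A.3 prove the results of Section 3. Appendix A.4 proves Proposition 1 and Lemma 1. Appendix A.5 proves universality, and Appendix A.6 proves Theorem 5 and the sharpness of Theorem 4. Throughout, $w=e^\varepsilon$. When $k=2$, we code the symbols as $\pm1$, so that $\mathbb E_y(Z\mid H)=\Delta H(y)$.

### A.1 Preliminaries

**Lemma 2.** *Let $V_1,V_2,\dots$ be independent uniform symbols, and fix an index $J$. Let $Z$ equal $V_J$ with probability $\Delta$ and a fresh uniform symbol otherwise. Put*

$$\xi_j=\frac{k\mathbf 1\{Z=V_j\}-1}{\Delta(k-1)}.$$

*For every absolutely summable sequence $(\psi_j)$,*

$$\mathbb E\sum_j\psi_j\xi_j=\psi_J,\qquad \mathbb E\Big(\sum_j\psi_j\xi_j\Big)^2\le\frac{\psi_J^2}{\Delta}+\frac{\sum_j\psi_j^2}{\Delta^2(k-1)}.\tag{2}$$

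*Proof.* Let $j\ne J$, and condition on $Z$ and all symbols other than $V_j$. Then $\xi_j$ has mean 0 and second moment $1/(\Delta^2(k-1))$. In particular, all cross terms vanish. With probability $\Delta$ we have $\xi_J=1/\Delta$, and otherwise $\xi_J$ has the same moments as the other $\xi_j$. □

Below, $H$ is generated from auxiliary randomness that is independent of the label, and our corrections use that randomness. This is harmless. Given $H$, it is independent of the label and the response. Averaging over it therefore preserves every mean and increases no second moment.

### A.2 Proof of Theorem 1 and Corollary 1

*Step 1: one respondent.* Let $g$ be a statistic of one report at rate $1/C$, with value $c$ at the blank. Let $h$ correct $g-c$ as in (1). Then $c+h/C$ has mean $c+\mathbb E_y(g-c)/C$, where the expectation is under $Q_y$. This is the mean of the original statistic. Its second moment about $c$ is at most $\mathbb E_y(g-c)^2/C$, which is that of the original statistic. Hence its variance is no larger.

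The choice can be made measurably. The solutions of (1) form a closed convex subset of a Euclidean space. This set is defined by polynomial conditions in $h$, the probabilities of $R$, and $2K$ moments of $g$. Its point of least norm is a semialgebraic, hence Borel, function of these data.

*Step 2: backward induction.* Write $z_i$ for reports of the original survey and $r_i$ for reports of $R^i$. Suppose $T_i(z_{\le i},r_{>i})$ has the same mean as $T$, and no larger second moment, for every $\mathbf y$. This holds for $T_n=T$.

The law of $(z_{<i},r_{>i})$ does not depend on $y_i$. Given these variables, $z_i$ is a report at rate $1/C$ from the mechanism determined by $z_{<i}$, and $r_i$ has law $R^i_{y_i}$. Apply Step 1 to $T_i(z_{<i},\cdot,r_{>i})$, whose second moments are almost surely finite for all $y_i$. The result $T_{i-1}(z_{<i},r_{\ge i})$ has the same conditional mean and no larger conditional second moment. Taking $\tilde T=T_0$ proves Theorem 1.

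*Step 3: the corollary.* For (i), take the bounded function $g=\sum_y\nu_yq_y/\sum_yp_yq_y$, with $0/0=0$. Both $\sum_yp_y\mathbb E_yg^2$ and $\sum_y\nu_y\mathbb E_yg$ equal $I_Q$. If $h$ corrects $g$, the Cauchy–Schwarz inequality gives

$$I_Q=\sum_y\nu_y\mathbb E_yh\le\Big(I_R\sum_yp_y\mathbb E_yh^2\Big)^{1/2}\le(C\,I_RI_Q)^{1/2}.$$

For (ii), run the survey at rate $1/C$ on $\lceil2Cn\rceil$ respondents, and apply $\hat\theta$ to the first $n$ participants. By Chernoff's bound, there are fewer than $n$ with probability at most $e^{-n/4}$. In that case output a fixed point of the parameter set. Now apply Theorem 1 to each coordinate, conditionally on the features. □

### A.3 Proof of Theorem 2

*Step 1: a linear correction.* Use Lemma 2 with $V_y=H(y)$ and $J=Y$. A bar denotes the uniform average over labels. For a function $g(x,y)$, define

$$\mathcal Tg=\bar g(X)+\sum_y\{g(X,y)-\bar g(X)\}\,\xi_y.$$

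Then $\mathcal T1=1$ and $\mathbb E(\mathcal Tg\mid X,Y)=g(X,Y)$. By (2),

$$\mathbb E\{(\mathcal Tg)^2\mid X,Y\}\le g^2+\frac{(g-\bar g)^2}{\Delta}+\frac{K\,\overline{g^2}}{\Delta^2(k-1)}\le3\kappa g^2+2\kappa\,\overline{g^2}.$$

Let $P'$ be the law obtained from $P$ by replacing the label with a uniform label with probability $2/5$. We have shown that $\mathcal T$ has squared norm at most $5\kappa$ as an operator from $L^2(P')$. Hence $\mathcal T^{\otimes j}$ has squared norm at most $(5\kappa)^j$.

*Step 2: a U-statistic.* Symmetrizing $T$ preserves its mean and its bound, and does not increase its covariance. So assume $T$ is symmetric. Let $U_m$ be the average of $\mathcal T^{\otimes n}T$ over all sets of $n$ respondents. Then $\mathbb EU_m=\mathbb ET$.

Let $T_j$ be the degenerate kernel of order $j$ in the decomposition of Hoeffding (1948), so that $\mathrm{tr}\,\mathrm{Cov}(T)=\sum_{j\ge1}\binom nj\mathbb E_P\|T_j\|_2^2$. Since $\mathcal T$ preserves constants and means, the degenerate kernels of $\mathcal T^{\otimes n}T$ are $\mathcal T^{\otimes j}T_j$. The variance formula for U-statistics gives

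$$\mathrm{tr}\,\mathrm{Cov}(U_m)=\sum_{j=1}^n\frac{\binom nj^2}{\binom mj}\,\mathbb E\|\mathcal T^{\otimes j}T_j\|_2^2\le\sum_{j=1}^n\binom nj\Big(\frac{5\kappa n}{m}\Big)^j\mathbb E_{P'}\|T_j\|_2^2.$$

In case (i), $P'\le P/\omega$, so the right side is at most $\mathrm{tr}\,\mathrm{Cov}(T)$. The construction is linear, so applying this to every $a^\top T$ gives the matrix inequality. In case (ii), use $\|T_j\|_2\le2^j$ and $\binom nj\le n^j/j!$. □

### A.4 Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** Let $\mathcal Y=\{-1,0,1\}$, with prior $p_0=1/(w-1)$ and $p_{\pm1}=a=(w-2)/(2(w-1))$. We estimate $Y$ under squared error. A correction with factor 1 cannot increase the Bayes risk.

Give $Q$ two outputs whose probabilities under the three labels are $\frac13(0,1,1/w)$ and $\frac13(1/w,1/w,1)$. Add their two mirror images, and put all remaining probability on outputs that identify the label. Every ordered pair $y\ne y'$ has an output with $q_y=1/3=wq_{y'}$. Hence $\sum_z(q_y-wq_{y'})_+\le2/3$, and $Q$ is $(\varepsilon,2/3)$-LabelDP. Estimate $1/3$ and $1$ at the first two outputs, and symmetrically at their mirror images. The risk is

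$$\frac23\Big(\frac{p_0}9+\frac{4a}{9w}+\frac{4a}w+\frac{p_0}w\Big)=\frac{14+o(1)}{9w}.$$

Now let $r_y$ be the densities of an $(\varepsilon,0)$-LabelDP mechanism. At every output,

$$\frac{a^2(r_1-r_{-1})^2}{ar_1+ar_{-1}+p_0r_0}\le\frac{(w-2)^2}{2(w+2)(w-1)}\Big(r_1+r_{-1}-\frac{2r_0}w\Big).$$

Indeed, by homogeneity and convexity it suffices to check $r\in\{1,w\}^3$. If $r_1=r_{-1}$, the left side is zero and the right side is nonnegative. Otherwise equality holds.

Integrating shows that the posterior mean has variance at most $(w-2)^2/(w(w+2))$. Since $\mathrm{Var}(Y)=2a$, the Bayes risk is at least $(5-o(1))/w$. Announcing the label with probability $2/3$ leaves a risk of at least $(15-o(1))/(9w)$, which exceeds that of $Q$. □

**Proof of Lemma 1.** Let $\mathcal V$ be the set of $v\in\mathbb R^K$ for which some $h$ satisfies $\mathbb E_yh=\mathbb E_yg$ and $\mathbb E_yh^2\le v_y$ for all $y$. It is nonempty, convex and upward closed. It is also closed, because $\sum_y\mathbb E_yh^2$ is coercive once impossible outputs are discarded.

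If $(C\,\mathbb E_yg^2)_y\notin\mathcal V$, strict separation gives a nonzero $p$ with

$$C\sum_yp_y\mathbb E_yg^2<\inf_{v\in\mathcal V}p^\top v.$$

Upward closure forces $p\ge0$. Normalizing $p$ contradicts the hypothesis. □

### A.5 Proof of Theorem 3 and the upper bound in Theorem 4

*Step 1: reduction.* If $\delta\ge1/50$, let $h=\mathbb E_yg/\delta$ when $y$ is announced, and $h=0$ otherwise. This satisfies (1) with $C=50$. So assume $\delta<1/50$.

Fix $g$ and $p$, and put

$$\bar Q=\sum_yp_yQ_y,\qquad\bar q=\sum_yp_yq_y,\qquad S=\int g^2\bar q\,dz.$$

By averaging, the $(\varepsilon,\delta)$ inequality holds between each $Q_y$ and $\bar Q$.

We will construct a statistic $h_0$ for the case in which the respondent answers the question. Its moments are computed conditionally on that case. With $e_y=\mathbb E_yg-\mathbb E_yh_0$, it will satisfy

$$\sum_yp_y\mathbb E_yh_0^2\le C_1S,\qquad\sum_yp_ye_y^2\le C_2\delta S,\tag{3}$$

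and every $e_y$ will vanish if $\delta=0$.

Define $h=h_0/(1-\delta)$ when the respondent answers, and $h=e_y/\delta$ when she announces $y$. Then $\mathbb E_yh=\mathbb E_yg$ for all $y$, and

$$\sum_yp_y\mathbb E_yh^2\le\Big(\frac{50}{49}C_1+C_2\Big)S.$$

We obtain $(C_1,C_2)=(39,1)$ for $w>2$ and $(34,12)$ for $w\le2$. In both cases the law of $H$ depends on neither $p$ nor $g$. Theorem 3 then follows from Lemma 1.

*Step 2: the case $w>2$.* We use the Poisson representation of a channel (Li & El Gamal, 2018). Let $(z_j,t_j,\tau_j)$ be the points of a Poisson process with intensity $dz\,dt\,d\tau$ on

$$\{0<t<\max_yq_y(z),\ \tau>0\}.$$

Attach an independent uniform symbol $V_j$ to each point. Let $J(y)$ index the point with the smallest $\tau_j$ among those with $t_j<q_y(z_j)$. The question is

$$H(y)=V_{J(y)}.$$

The region under $q_y$ has measure 1. Therefore $(z_{J(y)},t_{J(y)})$ is uniform on it, and $\tau_{J(y)}$ is an independent standard exponential variable. Set

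$$\psi_j=2e^{-\tau_j}g(z_j)\,\mathbf 1\{t_j<w\bar q(z_j)\},\qquad h_0=\sum_j\psi_j\xi_j.$$

Campbell's formula gives $\mathbb E\sum_j|\psi_j|<\infty$ and $\mathbb E\sum_j\psi_j^2\le2wS$. Also,

$$\mathbb E\psi_{J(y)}=\int g\min(q_y,w\bar q)\,dz,\qquad\mathbb E\psi_{J(y)}^2\le\frac43\int g^2q_y\,dz.$$

Put $\sigma=(k-1)/w\in[2/3,1)$. Then $\Delta\ge1/(2(1+\sigma))$, so

$$\frac1\Delta\le4,\qquad\frac{w}{\Delta^2(k-1)}\le\frac{4(1+\sigma)^2}{\sigma}\le\frac{50}3.\tag{4}$$

Apply Lemma 2 conditionally on the Poisson process. It yields

$$\sum_yp_y\mathbb E_yh_0^2\le\Big(\frac{16}3+\frac{100}3\Big)S\le39S.$$

The residual is $e_y=\int g\,(q_y-w\bar q)_+\,dz$. Privacy gives $\int(q_y-w\bar q)_+\,dz\le\delta$. By Cauchy–Schwarz, $e_y^2\le\delta\int g^2q_y\,dz$, which proves (3).

*Step 3: the case $w\le2$.* Here $k=2$. We adapt the one-bit construction of Bassily & Smith (2015). Put $c=\cosh\varepsilon\le5/4$ and $s=\sinh\varepsilon\le3/4$, so that $s/\Delta=c+1$. Fix a reference label $0$, and clip each density:

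$$q'_y=\min\{\max(q_y,q_0/w),\,wq_0\}=(c+sv_y)q_0,\qquad|v_y|\le1.$$

Draw $z\sim Q_0$ and an independent $u$ uniform on $[-1,1]$. The question is

$$H(y)=\mathrm{sign}(v_y(z)-u).$$

Let $\Gamma=\{q_0\le2w\bar q\}$, and set

$$h_0=g(z)\,\mathbf 1_\Gamma(z)\,\{c+(c+1)Z\}.$$

Since $\mathbb E_y(Z\mid z)=\Delta v_y(z)$, we have $\mathbb E_yh_0=\int_\Gamma gq'_y\,dz$ and

$$\mathbb E_yh_0^2\le\{c^2+(c+1)^2+2cs\}\int_\Gamma g^2q_0\,dz\le\frac{17}2\cdot4S=34S.$$

The residual is $e_y=\int gb_y\,dz$, where $b_y=q_y-q'_y\mathbf 1_\Gamma$. Privacy and the definition of $\Gamma$ give

$$2w\bar Q(\Gamma^c)\le Q_0(\Gamma^c)\le w\bar Q(\Gamma^c)+\delta.$$

Thus $w\bar Q(\Gamma^c)\le\delta$, and so $Q_y(\Gamma^c)\le2\delta$ for every $y$. On $\Gamma$,

$$|b_y|=(q_y-wq_0)_++(q_0/w-q_y)_+,$$

and each term integrates to at most $\delta$. Hence $\int|b_y|\,dz\le4\delta$. Moreover, $|b_y|\le q_y+2\bar q$ everywhere. Therefore

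$$e_y^2\le4\delta\int g^2(q_y+2\bar q)\,dz,$$

and (3) holds with $C_2=12$. This proves Theorem 3.

*Step 4: plain randomized response.* We construct $h_0$ with the same means as above, so that the residuals are unchanged. Lemma 2 is now applied with $V_y=H(y)$.

For $w>2$, take $\psi_y=\int g\min(q_y,w\bar q)\,dz$ and $h_0=\sum_y\psi_y\xi_y$. Then $\psi_y^2\le\min(\int g^2q_y\,dz,\ wS)$. By (2) and (4), we may take $C_1=4+50K/3\le39K$.

For $w\le2$, take $\psi_y=s\int_\Gamma gv_yq_0\,dz$ and

$$h_0=c\int_\Gamma gq_0\,dz+\sum_y\psi_y\xi_y.$$

Then $\psi_y^2\le4s^2S$ and $(\mathbb E_yh_0)^2\le4w^2S\le16S$. Using (2), $\Delta\le1/3$ and $s/\Delta\le9/4$, we may take

$$C_1=16+\frac{81}4\Big(K+\frac13\Big)\le34K.$$

In both cases Step 1 gives the factor $50K$. □

### A.6 Proof of Theorem 5 and the lower bound in Theorem 4

*Step 1: the upper bound.* Let $Q$ be $(\lambda,\rho)$-Rényi private. Its measures are mutually absolutely continuous, so we may assume $q_{\min}=\min_yq_y>0$. Since $\lambda\ge2$, Jensen's inequality gives

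$$\int\frac{q_y^2}{q_{\min}}\,dz\le\Big(\sum_{y'}\int q_y^\lambda q_{y'}^{1-\lambda}\,dz\Big)^{1/(\lambda-1)}\le e^\rho K^{1/(\lambda-1)}=:N.$$

Append one coordinate to each $q_y/\sqrt{q_{\min}}\in L^2(dz)$ to obtain a vector $\phi_y$ with $\|\phi_y\|^2=N$. Let $W$ be a standard Gaussian vector in their span. Use the hyperplane question $H(y)=\mathrm{sign}\langle W,\phi_y\rangle$, in the spirit of Duchi et al. (2018). Take a fixed budget $\varepsilon\le\log2$ that is small enough to be admissible.

Given $g$, let $\psi$ be the projection of $(g\sqrt{q_{\min}},0)$ onto the span, and put

$$h=\sqrt{\pi N/2}\;\langle W,\psi\rangle\,Z/\Delta.$$

Then

$$\mathbb E_yh=\langle\phi_y,\psi\rangle=\mathbb E_yg,\qquad\mathbb E_yh^2\le\frac{\pi N}{2\Delta^2}\int g^2q_{\min}\,dz\le\frac{\pi N}{2\Delta^2}\,\mathbb E_yg^2.$$

This proves the Rényi upper bound.

A $\mu$-Gaussian private mechanism is $(\lambda,\lambda\mu^2/2)$-Rényi private for every $\lambda>1$ (Dong et al., 2022). Take $\lambda=1+\sqrt{2\log K}/\mu$, which is at least 2 for large $K$. Then $N=\exp(\mu^2/2+\mu\sqrt{2\log K})$, while $\Delta$ depends only on $\mu$.

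*Step 2: an estimation problem.* We use an indexing problem in the spirit of Joseph et al. (2020). Let $M=2^l-1$, with $l$ maximal subject to $2M+1\le K$. The labels are $M$ *pointers* $a\in\mathbb F_2^l\setminus\{0\}$ and a separate set of $M+1$ *carriers* $b\in\mathbb F_2^l$. Any remaining labels are treated as copies of one carrier.

Put $\chi_a(b)=(-1)^{a\cdot b}$, and fix $\eta\in(0,1/8]$. For $t\in[-1,1]$, let $P_{a,t}$ give mass $1-\eta$ to the pointer $a$, and mass $\eta(1+t\chi_a(b))/(M+1)$ to each carrier $b$. The target is $t$, and $a$ is unknown. Write $I_R(a)$ for the Fisher information about $t$ at $t=0$.

Let $R$ be $(\varepsilon,0)$-LabelDP, with densities $r_y$ and minimum $r_{\min}$. At each output, Parseval's identity gives

$$\sum_a\big(\mathrm{avg}_b\,\chi_a(b)r_b\big)^2\le\mathrm{avg}_b(r_b-r_{\min})^2\le(e^\varepsilon-1)\,r_{\min}\,\mathrm{avg}_b\,r_b.$$

The density of the report under $P_{a,0}$ is at least $r_{\min}$. Dividing and integrating,

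$$\sum_aI_R(a)\le\eta^2(e^\varepsilon-1).\tag{5}$$

This already completes Theorem 4. For each $a$, consider the mechanism that reports a sign with mean $\tanh(\varepsilon/2)\chi_a(b)$ for carriers and mean 0 for pointers. It is $(\varepsilon,0)$-LabelDP and has information $\eta^2\tanh^2(\varepsilon/2)$. By (5) and Corollary 1(i), one mechanism that corrects all of these has factor at least $M\tanh^2(\varepsilon/2)/(e^\varepsilon-1)$.

For a public random budget, (5) holds with $e^\varepsilon-1$ replaced by its mean. The exponential of the order-2 Rényi divergence of binary randomized response is $\mathbb E(e^\varepsilon+e^{-\varepsilon}-1)$. Admissibility bounds this by $B=e^\rho$ or $B=e^{\mu^2}$, respectively. Hence every admissible $R$ satisfies

$$\sum_aI_R(a)\le B\eta^2.\tag{6}$$

*Step 3: a better mechanism.* Fix a small $\gamma>0$. The mechanism $Q$ outputs an index $a'\in\mathbb F_2^l\setminus\{0\}$ and a sign.

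- A carrier $b$ chooses $a'$ uniformly, and then a sign with mean $\gamma\chi_{a'}(b)$.
- A pointer $a$ gives weight $\eta$ to the index $a$ and weight 1 to every other index. It draws $a'$ in proportion to these weights, and chooses a uniform sign.

Put

$$\beta=\frac{1+\gamma}{1-\gamma}\cdot\frac M{M-1}.$$

For any $y,y'$, we have $q_y/q_{y'}\le\beta$ outside a set of $Q_y$-probability at most $1/(M-1)$. Everywhere, $q_y/q_{y'}\le\beta/\eta$.

For Rényi privacy, choose $\gamma$ so that $\beta\le e^{\rho/2}$ for all large $M$. Define $\eta$ by $\eta^{1-\lambda}=(M-1)(e^{(\lambda-1)\rho/2}-1)$. Then

$$\int q_y^\lambda q_{y'}^{1-\lambda}\,dz\le\beta^{\lambda-1}\Big(1+\frac{\eta^{1-\lambda}}{M-1}\Big)\le e^{(\lambda-1)\rho},\qquad\frac1\eta\asymp K^{1/(\lambda-1)}.$$

For Gaussian privacy, let $G(u)=\Phi(\Phi^{-1}(u)+\mu)$. This function is concave with $G(0)=0$, so $G(u)/u$ is nonincreasing. Choose constants $\gamma$ and $L$ so that $\beta+1/L\le2\Phi(\mu)$ for all large $M$. Set

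$$u_0=\frac L{M-1},\qquad\eta=\frac{\beta u_0}{G(u_0)}.$$

Let $u=Q_{y'}(A)$ and $v=Q_y(A)$. We check that $v\le G(u)$.

- If $u\le u_0$, then $v\le\beta u/\eta=uG(u_0)/u_0\le G(u)$.
- If $u_0\le u\le1/2$, then $v\le\beta u+1/(M-1)\le2\Phi(\mu)u\le G(u)$.
- If $1/2<u<v$, apply the preceding cases to $A^c$ with the labels exchanged. This gives $1-u\le G(1-v)$, which is equivalent to $v\le G(u)$.

The case $v\le u$ is immediate. Finally, $-\Phi^{-1}(u_0)=\sqrt{2\log K}+o(1)$, so Mills' ratio gives $1/\eta\asymp\exp(\mu\sqrt{2\log K})$. Under both definitions, $\eta\le1/8$ for large $K$.

*Step 4: comparison.* Under $P_{a,t}$, the mechanism $Q$ reports the index $a$ with probability at most $2\eta/(M-1)$. The statistic

$$\frac M{\eta\gamma}\cdot\text{sign}\cdot\mathbf 1\{a'=a\}$$

has mean $t$ and variance at most $4M/(\eta\gamma^2)$. By the Cramér–Rao inequality, $I_Q(a)\ge\eta\gamma^2/(4M)$ for every $a$. Together with (6) and Corollary 1(i), this gives

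$$\Lambda_K\ge\frac{\gamma^2}{4B\eta},$$

which is the required lower bound.

It remains to compare minimax risks. Every index other than $a$ is reported with probability at least $1/M$. So the least frequent index equals $a$, except with probability exponentially small in $n$, uniformly in $t$. Average the statistic above at that index and clip it to $[-1,1]$. For large $n$, the risk is at most $5M/(n\eta\gamma^2)$.

Now let $R^1,\dots,R^n$ be admissible. By (6), some $a$ has $\sum_iI_{R^i}(a)\le nB\eta^2/M$. The model is linear in $t$, so the $\chi^2$ divergence of the $i$-th report under $P_{a,t}$ from that under $P_{a,0}$ equals $t^2I_{R^i}(a)$.

Take $t^2=M/(2nB\eta^2)$, which is at most 1 for large $n$. The Kullback–Leibler divergence between the two joint laws is then at most $1/2$. By Pinsker's inequality, so is their total variation distance. Le Cam's two-point bound gives a risk of at least

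$$\frac{t^2}{16}=\frac{M}{32nB\eta^2}.$$

The ratio of the two risks is therefore at least $\gamma^2/(160B\eta)$. Inequality (6) used only pure privacy given the budget, which proves the last assertion of Theorem 5. □
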